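\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\VRF}{\operatorname{VRF}}
\newcommand{\sP}{\mathsf P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
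\newcommand{\dd}{\,\mathrm d}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\z}{\bm z}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\X}{\bm X}
\newcommand{\Y}{\bm Y}
\newcommand{\Z}{\bm Z}
\newcommand{\D}{\bm D}

\title{Variance Reduction Linear in the Dimension for Sorted Arrays of
Metropolis Chains on Sparse Log-Concave Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how the gain of array methods for random-walk Metropolis
(RWM) depends on the state dimension $p$ when all coordinates are updated
jointly. We couple $N$ exact RWM chains by predicting their accept--reject
decisions, sorting the predicted acceptances once per coordinate, and giving
neighbours opposite signs. Each chain uses two density evaluations and one
evaluation of each partial derivative per step. We take proposal variance
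$\ell^2/p$, independent stationary starts, $\mathcal O(p\log p)$ discarded
steps, and smooth nondegenerate tests of boundedly many neighbouring
coordinates. For smooth, strongly log-concave product targets, the mean squared
error is smaller than that of independent chains by a factor of at least
$c\min\{p,N/\log^2N\}$, at every averaging length $L$. For smooth, strongly
log-concave Markov random fields on graphs with polynomial growth of degree $d$,
the factor is at least $c\min\{p,\exp(c(\log N)^{1/(d+1)})\}$. With enough
chains the error is thus $\mathcal O(1/(NL))$ uniformly in $p$, as for
independent draws from the target.

In contrast, consider ordinary Array-RQMC with scrambled binary point sets whose
points are well separated. For the mean of a standard Gaussian target and
$L\ge Cp$, we prove that its gain is bounded by a constant for all
$N\le e^{cp}$, whatever the sorting rule.
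\end{abstract}

\section{Introduction}

Markov chain Monte Carlo estimates an expectation $\Pi(f)$ by averaging $f$
along a chain with invariant distribution $\Pi$. For the random-walk Metropolis
(RWM) algorithm on $\R^p$, the cost of doing so grows with the dimension. On
regular targets the proposal variance has to be of order $1/p$, and a coordinate
then needs order $p$ steps to decorrelate \citep{rgg1997,breyer2000,alpw2024}.
An average over $N$ independent chains and $L\ge p$ steps typically has mean
squared error (MSE) of order $p/(NL)$, which is $p$ times that of $NL$
independent draws from $\Pi$.

Array-RQMC \citep{lecuyer2008} reduces this error without changing the law of
any chain. At each step it sorts the chains and drives them with a randomized
quasi-Monte Carlo (RQMC) point set. \citet{gerber2015} proved an $o(N^{-1})$
variance for Hilbert-sorted states under regularity conditions; see
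\citet{ho2026} for a recent account. \citet{du2026} took up the
Metropolis--Hastings case. At a fixed horizon they proved the rate $N^{-4/3}$ in
one dimension and for coordinatewise updates of product targets, and they gave a
conditional rate $N^{-1-1/(p+2)}$ for joint updates. In their Gaussian
experiment with $N=2^{18}$, the variance-reduction factor of joint updates falls
from $9.82$ to $4.89$ to $2.42$ as $p$ goes from $2$ to $4$ to $8$, while that of
coordinatewise updates stays above $30$. They list dependent targets, control of
the dimension, and joint bounds in $N$ and the horizon as open problems.

The question addressed here is whether a joint accept--reject decision forces
the gain to fade as $p$ grows. We show that it does not. For a suitably sorted
array, the gain grows in proportion to $p$.

The construction makes coordinatewise sorting possible inside a joint update. A
pilot proposal is drawn for each chain and used to predict acceptance. The
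signs of the proposal coordinates are then redrawn, while the component of the
proposal along the gradient is held fixed. On the targets we consider, this
changes the log acceptance ratio by only $\mathcal O(1/p)$, so the prediction is
almost always right. For each coordinate separately, the chains predicted to
accept can therefore be sorted and paired, and each pair can be given opposite
signs.

Our main result, Theorem~\ref{thm:main}, concerns smooth, strongly log-concave
Markov random fields on graphs of polynomial growth, smooth local tests, and
independent stationary starts. The interactions need not be weak. After
$\mathcal O(p\log p)$ discarded steps,
\[
 \MSE\le\frac CN\min\Bigl\{1,\frac pL\Bigr\}\Bigl(\frac1p+\delta_N\Bigr),
\]
where $C$ does not depend on $N$, $L$ or $p$. Here $\delta_N=(\log N)^2/N$ for
product targets, and $\delta_N=\exp\{-c(\log N)^{1/(d+1)}\}$ for graphs with
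growth degree $d$. Up to a constant, the first two factors are the MSE of
independent chains. Hence $p\log^2p$ chains for a product target, and a
quasi-polynomial number for a dependent one, remove the whole factor $p$.

Theorem~\ref{thm:lower} shows that a better sorting function alone cannot do
this. For the mean of a standard Gaussian target, ordinary Array-RQMC with
well-separated scrambled points has a bounded long-run gain unless $N$ is
exponential in $p$.

Several ingredients come from earlier work. \citet{papp2022} used the fact that
RWM acceptance in high dimension is governed by the gradient component of the
proposal to couple pairs of chains. Antithetic couplings of chains appear in
\citet{frigessi2000} and \citet{craiu2005}, and for Langevin dynamics in
\citet{nusken2019} and \citet{farell2026}. Local antithetic sampling is studied
by \citet{owen2008}. The closest result on dimension that we know is that of
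\citet{mijatovic2019}. For targets with independent, identically distributed
coordinates, they built a control variate from the Poisson equation of the
limiting diffusion and bounded its asymptotic variance by a multiple of
$(\log p)/p$ divided by the spectral gap. We also compare RWM with the
diffusion, but only in the proof: the algorithm solves no Poisson equation and
does not depend on the test. The innovation decomposition and the use of one
sort per coordinate follow \citet{du2026}.

Section~\ref{sec:background} fixes notation and recalls Array-RQMC.
Section~\ref{sec:main} gives the algorithm and the upper and lower bounds, and
Section~\ref{sec:discussion} discusses their scope. The appendices contain the
proofs.

\section{Background and Array-RQMC}
\label{sec:background}

\subsection{Notation}

Let $\Pi$ have density proportional to $e^{-U}$ on $\R^p$, with $U\in C^1$ and
$p\ge2$. Fix $\ell>0$ and put $\sigma=\ell/\sqrt p$. Vectors are bold,
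$|\cdot|$ is the Euclidean norm, and $\|\cdot\|_q$ is the $L^q$ norm of a random
variable, or of a function under $\Pi$. For a set $J$ of coordinates, $\x_J$ and
$\nabla_JU$ are the corresponding subvectors. Define
\[
 \Gamma(\x,\z):=U(\x+\sigma\z)-U(\x),\qquad
 A(\x,\z,w):=\one\{w\le e^{-\Gamma(\x,\z)}\},
\]
and $\bm\Psi(\x,\z,w):=\x+\sigma A(\x,\z,w)\z$. The RWM kernel $\sP$ is obtained
by taking independent inputs $\z\sim\mathcal N(\bm0,I_p)$ and
$w\sim\operatorname{Unif}(0,1)$. Its Dirichlet form is
\[
 \cE(g):=\langle g,(I-\sP)g\rangle_\Pi
 =\tfrac12\E\{g(\X_1)-g(\X_0)\}^2,
\]
where $(\X_0,\X_1)$ is one stationary transition.

An array consists of particles $\X_{i,j}$, with $i=1,\ldots,N$, $N\ge2$ and
$j\ge0$. Particles keep their labels when they are sorted, and $\cF_j$ is the
history through time $j$. Except in Remark~\ref{rem:start}, \emph{the initial
particles are independent draws from $\Pi$}. For $0\le T_0<T$ and $L=T-T_0$,
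write
\[
 \widehat\nu_j(f):=\frac1N\sum_{i=1}^Nf(\X_{i,j}),\qquad
 \widehat\mu(f):=\frac1L\sum_{j=T_0+1}^T\widehat\nu_j(f),\qquad
 \MSE(f):=\E\{\widehat\mu(f)-\Pi(f)\}^2.
\]
We write $\MSE_{\rm IID}(f)$ for this error when the chains are independent. The
variance-reduction factor is $\VRF(f):=\MSE_{\rm IID}(f)/\MSE(f)$.

\subsection{Array-RQMC and Hilbert ordering}
\label{sec:array}

In ordinary Array-RQMC, step $j$ orders the particles by an
$\cF_{j-1}$-measurable rule and draws a freshly randomized set of $N$ points
$(V,\bu,w)\in[0,1)^{1+p+1}$. The points are ordered by $V$ and matched with the
particles by rank. A particle at $\x$ moves to $\bm\Psi(\x,\Phi^{-1}(\bu),w)$,
where the standard normal quantile function $\Phi^{-1}$ acts componentwise.

The usual ordering in several dimensions follows the Hilbert curve
$\bm H_q:[0,1]\to[0,1]^q$: points of the cube are sorted by a measurable right
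inverse of $\bm H_q$. Parameters at distance at most $2^{-qn}$ are mapped into
equal or adjacent dyadic cubes of side $2^{-n}$, so
$|\bm H_q(t)-\bm H_q(t')|_\infty\le4|t-t'|^{1/q}$.

Suppose that at most $N$ points of $[0,1]^q$, $q\ge2$, are sorted in this way.
Pair the first with the second, the third with the fourth, and so on. The
parameter gaps of the pairs sum to at most one, so concavity gives
\begin{equation}\label{eq:hilbert}
 \sum_{\text{pairs }\{\y,\y'\}}|\y-\y'|_\infty^2\le16N^{1-2/q}.
\end{equation}

\section{Pilot-sorted arrays and dimension-explicit results}
\label{sec:main}

\subsection{The pilot-sorted algorithm}
\label{sec:algorithm}

The algorithm takes a partition $J_1,\ldots,J_\chi$ of $\{1,\ldots,p\}$ and, for
each coordinate $r$, a set $B_r\ni r$ of sorting coordinates. For a product
target one takes $\chi=1$ and $B_r=\{r\}$. One transition from
$\x_1,\ldots,\x_N$ is as follows.

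\begin{enumerate}
\item \emph{Pilot.} Independently for each $i$, draw
$\widehat\Z_i\sim\mathcal N(\bm0,I_p)$, $w_i\sim\operatorname{Unif}(0,1)$ and
standard normal variables $\zeta_{i,1},\ldots,\zeta_{i,\chi}$. Set
$\widehat A_i=A(\x_i,\widehat\Z_i,w_i)$ and $\Z_i=\widehat\Z_i$.

\item \emph{Sorting and signs.} For $k=1,\ldots,\chi$, with $J=J_k$, do the
following.
\begin{enumerate}
\item Let $\y_i$ agree with $\x_i$ on $J$ and with $\x_i+\sigma\Z_i$ elsewhere.
Let $\bv_i=\nabla_JU(\y_i)/|\nabla_JU(\y_i)|$, or a fixed unit vector of $\R^J$
if the denominator vanishes. Put
\[
 \xi_i=\bv_i\cdot\Z_{i,J},\qquad
 \Y_{i,J}=\Z_{i,J}+(\zeta_{i,k}-\xi_i)\bv_i.
\]
\item For each $r\in J$, form the keys $(\x_{i,B_r},|Y_{i,r}|)$, and rescale
each key coordinate to $[0,1]$ by its minimum and range over the particles.
A constant coordinate is mapped to $0$. Hilbert-sort the particles with
$\widehat A_i=1$ by these keys and pair them consecutively.
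\item Give each pair two opposite signs $\varepsilon_{i,r}=-\varepsilon_{i',r}$
in uniformly random order, and give every other particle a uniform sign. These
choices are independent across pairs, single particles and $r$.
\item Put $Y'_{i,r}=\varepsilon_{i,r}|Y_{i,r}|$ and replace $\Z_{i,J}$ by
$\Y'_{i,J}+(\xi_i-\bv_i\cdot\Y'_{i,J})\bv_i$.
\end{enumerate}

\item \emph{Update.} Move particle $i$ to $\bm\Psi(\x_i,\Z_i,w_i)$.
\end{enumerate}

Per particle, a transition uses two new evaluations of $U$ and one evaluation of
each $\partial_rU$. It also uses $p$ sorts of at most $N$ keys. In place of a
net, the algorithm stratifies a single binary digit, the sign, within each pair
of consecutive ranks. Its validity does not depend on the quality of the
prediction $\widehat A_i$.

\begin{proposition}[Exact marginals and worst-case loss]
\label{prop:exact}
For every $U\in C^1$, every partition and all sets $B_r$, each particle of the
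pilot-sorted array is a Markov chain with kernel $\sP$. Moreover,
$\MSE(f)\le2\MSE_{\rm IID}(f)$ for every $f\in L^2(\Pi)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

\subsection{Sparse targets and local tests}

\begin{assumption}[Target condition]
\label{ass:target}
Fix $\kappa>0$ and $K,d\ge1$. There is a graph on $\{1,\ldots,p\}$, with graph
distance $\dist$, such that:
\begin{enumerate}
\item[(i)] every ball of radius $\rho\ge0$ has at most $K(1+\rho)^d$ vertices;
\item[(ii)] $U\in C^4$, $\nabla^2U\succeq\kappa I$, all partial derivatives of
$U$ of orders $2$, $3$ and $4$ are bounded by $K$ in absolute value, and
$\partial_r\partial_{r'}U\equiv0$ whenever $\dist(r,r')>1$;
\item[(iii)] each class $J_k$ contains no edge and has at least $p/K$ vertices.
\end{enumerate}
\end{assumption}

Given (i), a partition as in (iii) exists after enlarging $K$, by the equitable
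colouring theorem of \citet{hajnal1970}. On a grid one can use the checkerboard
colouring. Product targets correspond to the graph without edges. A dependent
example is the posterior of a Gaussian Markov random field on a grid, with
precision eigenvalues bounded above and away from zero, given one logistic
observation at each site. No smallness of the interactions is required.

We call $f\in C^3$ a \emph{local test} if it depends only on the coordinates
within distance $K$ of some vertex $o$, and its partial derivatives of orders
$1$, $2$ and $3$ are bounded by $K$ in absolute value. The coordinate functions
are examples. Unless stated otherwise, $c$ and $C$ denote positive constants
that depend only on $\kappa,K,d,\ell$ and may change from line to line.

\subsection{Main theorem}

\begin{theorem}[Joint bound in dimension, array size and horizon]
\label{thm:main}
Suppose that Assumption~\ref{ass:target} holds, and choose the sorting
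coordinates in one of the following ways.
\begin{enumerate}
\item[(a)] If all connected components of the graph have at most $m$ vertices,
let $B_r$ be the component of $r$, and put $\delta_N=N^{-2/(m+1)}(\log N)^2$.
\item[(b)] In general, let $B_r$ be the ball of radius $(\log N)^{1/(d+1)}$
about $r$, and put $\delta_N=\exp\{-c(\log N)^{1/(d+1)}\}$.
\end{enumerate}
Then the pilot-sorted array with independent stationary starts satisfies
\begin{equation}\label{eq:main}
 \MSE(f)\le\frac CN\min\Bigl\{1,\frac pL\Bigr\}
 \Bigl(\frac1p+\delta_N+e^{-cT_0/p}\Bigr)
\end{equation}
for every local test $f$ and all $p,N\ge2$, $T_0\ge0$ and $L\ge1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}[Variance reduction]
\label{cor:vrf}
In the setting of Theorem~\ref{thm:main}, let $T_0\ge Cp\log p$ and
$\Var_\Pi(f)\ge v>0$. Then
\[
 \VRF(f)\ge c_v\min\{p,\delta_N^{-1}\}\qquad\text{for every }L\ge1,
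\]
where $c_v>0$ depends only on $v,\kappa,K,d,\ell$. In particular,
\begin{equation}\label{eq:iid-level}
 \VRF(f)\ge c_v\,p,\qquad \MSE(f)\le\frac{C}{N\max\{L,p\}}
\end{equation}
hold when $N\ge p\log^2p$ for a product target in case (a), and when
$N\ge\exp\{C(\log p)^{d+1}\}$ in case (b).
\end{corollary}
\begin{proof}
See Appendix~\ref{app:finish}.
\end{proof}

One run serves all local tests, since the algorithm does not involve $f$. For a
product target with $N\le p$, the same burn-in gives
$\MSE(f)\le CN^{-2}(\log N)^2\min\{1,p/L\}$. In this range joint updates have a
nearly inverse-square error bound, with $C$ independent of the dimension.

\begin{remark}[Nonstationary starts]
\label{rem:start}
Suppose that the initial particles are independent with law $\nu$, and that
$\|\mathrm d\nu/\mathrm d\Pi-1\|_2^2\le\epsilon^2/N$ with $\epsilon\le1$. Their
joint density with respect to $\Pi^{\otimes N}$ is then within $\sqrt2\epsilon$
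of one in $L^2$. In stationarity,
$\|\widehat\mu(f)-\Pi(f)\|_4\le\|f-\Pi(f)\|_4\le C$. By Cauchy--Schwarz, the MSE
changes by at most $C\epsilon$, so the MSE bound in \eqref{eq:iid-level}
survives if $\epsilon=1/(N\max\{L,p\})$. By the spectral gap \eqref{eq:gap}, this
accuracy is reached from any law $\nu_0\le\beta\Pi$ after
$\mathcal O(p\log(\beta NLp))$ independent RWM steps. A suitably scaled Gaussian
centred at the mode has $\log\beta=\mathcal O(p)$.
\end{remark}

\subsection{A lower bound for ordinary Array-RQMC}

We now return to the algorithm of Section~\ref{sec:array}, in base two.

\begin{assumption}[Point-set condition]
\label{ass:points}
The size $N$ is a power of two. The point sets are independent nested uniform
scrambles in base two \citep{owen1995} of a set with one first coordinate in
each interval $[i/N,(i+1)/N)$. For some $\eta>0$, any two points of this set
differ in the first binary digit of at least $\eta p$ of the $p$ proposal
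coordinates.
\end{assumption}

Scrambling and first-coordinate stratification are as in \citet{du2026}. The
separation condition is additional, and it excludes nearly coincident points.
For a digital net whose proposal generating matrices have independent uniform
first rows, it holds with $\eta=1/4$ with probability at least $1-Ne^{-p/8}$, by
Hoeffding's inequality. We have not checked it for tabulated Sobol' direction
numbers.

\begin{theorem}[Bounded gain below exponential array size]
\label{thm:lower}
Let $\Pi=\mathcal N(\bm0,I_p)$. There are constants $c,C>0$, depending only on
$\ell$ and $\eta$, with the following property. If $p\ge C$, $2\le N\le e^{cp}$
and $L\ge Cp$, then Array-RQMC under Assumption~\ref{ass:points}, with
independent stationary starts and any sorting rule, satisfies
\[
 \frac1p\sum_{r=1}^p\MSE(x_r)\ge\frac{cp}{NL},\qquad
 \frac{\sum_{r}\MSE_{\rm IID}(x_r)}{\sum_{r}\MSE(x_r)}\le C.
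\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For the same target, kernel and tests, Corollary~\ref{cor:vrf} gives the
pilot-sorted array a gain of at least a constant times $p$ once $N\ge p\log^2p$.

\section{Discussion and conclusions}
\label{sec:discussion}

On sparse, strongly log-concave targets, the factor $p$ in the error of RWM
averages of local tests can be removed by dependence between chains alone. Each
chain still needs order $p$ steps to decorrelate. However, the leading part of
its noise is linear in the accepted increment, and this part cancels across the
array once the accepting chains are known in advance. Ordinary Array-RQMC
assigns its inputs without that knowledge, and the proof of
Theorem~\ref{thm:lower} traces its bounded gain to this point.

When $L\ge T_0$, the bound \eqref{eq:iid-level} amounts to $\mathcal O(1)$
evaluations of the density and of each partial derivative per effective sample.
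The scaling limits for independent Langevin and Hamiltonian Metropolis chains on
product targets give orders $p^{1/3}$ and $p^{1/4}$ \citep{rr1998,beskos2013}.
This comparison ignores the cost of sorting, and we report no timings.
Coordinatewise samplers are also efficient on sparse targets, and we claim no
advantage over them.

Several questions remain. At fixed $p$, the bound \eqref{eq:main} is of order
$N^{-1}$ as $N\to\infty$, so it does not improve the asymptotic exponent. We do
not know whether polynomially many chains suffice on connected graphs, or
whether the partial derivatives can be avoided. Indicator tests, normalized sums
over all coordinates, and dense posteriors such as logistic regression are
covered only by Proposition~\ref{prop:exact}.

\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

We first show that one step of the array at most doubles any variance. We then
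bound the one-step variance of functions that depend weakly on distant
coordinates. Finally, we compare $\sP^nf$ with the Langevin semigroup, which
produces such functions.

\subsection{Exact marginals and innovation decomposition}
\label{app:exact}

Fix a step $j$ and write $\x_i=\X_{i,j-1}$. Let $\bm\Theta_i$ collect the inputs
of particle $i$: the pilot $\widehat\Z_i$, the uniform $w_i$, the variables
$\zeta_{i,k}$ and the signs $\varepsilon_{i,1},\ldots,\varepsilon_{i,p}$. The
quantities $\widehat A_i$, $\Y_i$, $\Y'_i$ and $\Z_i$ are functions of
$(\x_i,\bm\Theta_i)$.

\begin{lemma}[Single-particle law and factor two]
\label{lem:two}
For each $i$, the components of $\bm\Theta_i$ are independent of each other and
of $\cF_{j-1}$, and the signs are uniform. After every stage $k$, the vector
$\Z_i$ is standard normal and independent of $(\cF_{j-1},w_i)$. For square
integrable $F_i=F(\x_i,\bm\Theta_i)$,
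\begin{equation}\label{eq:two}
 \Var\Bigl(\sum_iF_i\Bigm|\cF_{j-1}\Bigr)\le2\sum_i\Var(F_i\mid\cF_{j-1}).
\end{equation}
\end{lemma}
\begin{proof}
Let $\cG_0$ be generated by $\cF_{j-1}$ and all variables drawn in the pilot
step, and let $\cG_k$ also contain the signs of stages $1,\ldots,k$. The pairings
of stage $k$ are $\cG_{k-1}$-measurable. Given $\cG_{k-1}$, the signs
$(\varepsilon_{i,r})_{r\in J_k}$ of a single particle are independent and
uniform. This proves the first assertion.

For the second, drop the index $i$ and argue by induction on $k$. Condition on
$\cF_{j-1}$, on $w$ and on the coordinates of $\Z$ outside $J=J_k$, which fixes
$\bv$. The map $(\Z_J,\zeta_k)\mapsto(\Y_J,\xi)$ exchanges $\zeta_k$ with the
$\bv$-component of $\Z_J$, so it is orthogonal. Hence $(\Y_J,\xi)$ is standard
normal, and so is $(\Y'_J,\xi)$. Replacing the $\bv$-component of $\Y'_J$ by
$\xi$ again gives a standard normal vector.

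For \eqref{eq:two}, decompose each $F_i$ into martingale differences along
$\cF_{j-1}\subset\cG_0\subset\cdots\subset\cG_\chi$. The expectation
$\E[F_i\mid\cG_k]$ is obtained by averaging over the later signs of particle
$i$. The differences at $\cG_0$ are therefore conditionally independent across
particles. The difference at stage $k\ge1$ has the form
\[
 \sum_{\varnothing\ne S\subseteq J_k}a_{i,S}\prod_{r\in S}\varepsilon_{i,r},
\]
with $\cG_{k-1}$-measurable coefficients. Given $\cG_{k-1}$, the monomials
indexed by $(i,S)\ne(i',S')$ are orthogonal unless $S=S'$ and $i,i'$ are paired
at every $r\in S$. For given $(i,S)$ there is at most one such $i'$. So the sum
over $i$ has conditional variance at most $2\sum_{i,S}a_{i,S}^2$. Summing over
the stages proves \eqref{eq:two}.
\end{proof}

Put $\bar f=f-\Pi(f)$, and define the innovations
\[
 \eta_0(g):=\widehat\nu_0(g)-\Pi(g),\qquad
 \eta_s(g):=\widehat\nu_s(g)-\widehat\nu_{s-1}(\sP g),\quad s\ge1.
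\]
They are martingale differences for any array in which each particle moves by
$\sP$ given $\cF_{s-1}$. Telescoping gives
$\widehat\nu_j(\bar f)=\sum_{s=0}^j\eta_s(\sP^{j-s}\bar f)$, and so
\begin{equation}\label{eq:innov}
 \MSE(f)=\frac1{L^2}\sum_{s=0}^T\|\eta_s(G_s)\|_2^2,\qquad
 G_s:=\sum_{j=\max\{s,T_0+1\}}^T\sP^{j-s}\bar f.
\end{equation}
Every particle has law $\Pi$ at every time. By \eqref{eq:two}, each term of
\eqref{eq:innov} is at most twice its value for independent chains. This proves
Proposition~\ref{prop:exact}. Applied to $F_i=g(\X_{i,s})-g(\X_{i,s-1})$, the
inequality \eqref{eq:two} also gives
\begin{equation}\label{eq:crude}
 N\|\eta_s(g)\|_2^2\le4\cE(g),\qquad g\in L^2(\Pi),\quad s\ge1.
\end{equation}

\subsection{Standard estimates and weighted norms}

From now on Assumption~\ref{ass:target} holds. Each row of $\nabla^2U$ has at
most $2^dK$ nonzero entries, so its absolute row sums and its norm are at most
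$M:=2^dK^2$. We use two published results.

First, for a strongly convex potential with bounded Hessian and Gaussian
proposals of variance $\ell^2/p$, the RWM spectral gap is at least $c/p$, where
$c$ depends only on $\kappa,M,\ell$ \citep[Theorem~1]{alpw2024}. The operator
$\sP$ is also positive semidefinite \citep[Lemma~3.1]{baxendale2005}. Thus, on
mean-zero functions,
\begin{equation}\label{eq:gap}
 \operatorname{spec}(\sP)\subseteq[0,1-\gamma],\qquad\gamma\ge c/p.
\end{equation}
Since $(1-\lambda)\lambda^n\le1/(n+1)$ on $[0,1]$, the spectral theorem gives
\begin{equation}\label{eq:smoothing}
 \cE(\sP^ng)\le\frac{(1-\gamma)^n}{n+1}\|g\|_2^2\qquad\text{if }\Pi(g)=0.
\end{equation}

Second, $\Pi$ and $\Pi\otimes\mathcal N(\bm0,I_p)$ satisfy logarithmic Sobolev
inequalities with constants depending only on $\kappa$ \citep{bakry1985}. Under
either measure, locally Lipschitz functions therefore obey \citep{aida1994}
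\begin{equation}\label{eq:moment}
 \|F-\E F\|_q\le C\sqrt q\,\bigl\||\nabla F|\bigr\|_q,\qquad q\ge2.
\end{equation}
In particular, the centred coordinates are uniformly sub-Gaussian, and
$\|\bar f\|_4\le C$ for a local test. Integration by parts gives
$\Pi(\partial_rU)=0$ and $\Pi((\partial_rU)^2)=\Pi(\partial_r^2U)\ge\kappa$. As
$\nabla U$ is $M$-Lipschitz, we obtain for every $r$ and every set $J$
\begin{equation}\label{eq:grad}
 \|\partial_rU\|_4\le C,\qquad
 \mu_J:=\bigl\||\nabla_JU|\bigr\|_2\ge\sqrt{\kappa|J|},\qquad
 \bigl\||\nabla_JU|-\mu_J\bigr\|_4\le C.
\end{equation}

Fix the vertex $o$ of the local test, and define $\theta>0$ by
$M(e^{3\theta}-1)=\kappa/2$. With the convention $e^{-\infty}=0$, put
\[
 \omega_r:=e^{-\theta\dist(o,r)},\qquad
 |\bu|_\lambda^2:=\sum_re^{-2\lambda\dist(o,r)}u_r^2.
\]
Polynomial growth gives $\sum_r\omega_r\le C$. Hence
$\||\Z|_\theta\|_4\le C$ for a standard normal vector $\Z$. Let $\cS(\Lambda)$
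be the class of $g\in C^3$ such that
\[
 |\nabla^kg(\x)[\bu_1,\ldots,\bu_k]|\le\Lambda|\bu_1|_\theta\cdots|\bu_k|_\theta,
 \qquad k=1,2,3,
\]
for all $\x,\bu_1,\ldots,\bu_k$. Such a function has
$|\partial_rg|\le\Lambda\omega_r$ and
$|\partial_r\partial_{r'}g|\le\Lambda\omega_r\omega_{r'}$.

\subsection{Accuracy of the pilot}

\begin{lemma}[Effect of redrawing the signs]
\label{lem:pilot}
Consider one particle, with state $\x\sim\Pi$, pilot $\widehat\Z$ and final
input $\Z$. Then
\[
 \|\Gamma(\x,\Z)-\Gamma(\x,\widehat\Z)\|_2\le C\sigma^2,\qquad
 \max_r\|Z_r-Y'_r\|_2\le C\sigma.
\]
\end{lemma}
\begin{proof}
There are $\chi\le K$ stages, so it suffices to treat one stage, with class $J$.
Condition on $\x$ and $\y$. Mixed partial derivatives within $J$ vanish. For
$\z$ supported on $J$, Taylor's formula therefore reads
\[
 U(\y+\sigma\z)-U(\y)=\sigma\nabla_JU(\y)\cdot\z+\sum_{r\in J}
 \Bigl\{\frac{\sigma^2}2D_rz_r^2+\frac{\sigma^3}6D'_rz_r^3
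 +\mathcal O(\sigma^4z_r^4)\Bigr\},
\]
where $|D_r|,|D'_r|\le K$. We compare this expression at the old and the new
value of $\Z_J$. Both are conditionally standard normal. They equal
$\Y^\circ+t\bv$, with $\Y^\circ=\Y_J$ and $\Y^\circ=\Y'_J$ respectively, where
$t=\xi-\bv\cdot\Y^\circ\sim\mathcal N(0,2)$.

The linear terms agree, because both vectors have $\bv$-component $\xi$. Since
$(Y^\circ_r)^2=Y_r^2$, each quadratic sum differs from $\sum_rD_rY_r^2$ by
\[
 2t\sum_rD_rv_rY_r^\circ+t^2\sum_rD_rv_r^2,
\]
which has $L^2$ norm at most $C$. Each cubic sum has independent centred terms
and contributes at most $C\sigma^3\sqrt p$ in $L^2$. The remainders contribute
at most $C\sigma^4p$. As $\sigma^2p=\ell^2$, the first bound follows.

For $r\in J$, later stages do not change $Z_r$, so $Z_r-Y'_r=tv_r$. Since
$|v_r|\le1$,
\[
 \mu_J|v_r|\le|\partial_rU(\y)|+\bigl||\nabla_JU(\y)|-\mu_J\bigr|.
\]
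Now $\||\y-\x|\|_4\le C$ and $\nabla U$ is $M$-Lipschitz. By \eqref{eq:grad},
the right side has $L^4$ norm at most $C$, while $\mu_J\ge\sqrt{\kappa p/K}$.
Thus $\|v_r\|_4\le C\sigma$, and Cauchy--Schwarz gives the second bound.
\end{proof}

\subsection{One-step variance bound}

\begin{lemma}[Cancellation of the linear noise]
\label{lem:step}
For $g\in\cS(\Lambda)$ and $s\ge1$,
\[
 N\|\eta_s(g)\|_2^2\le C\Lambda^2\sigma^2(\sigma^2+\delta_N).
\]
\end{lemma}
\begin{proof}
Take $\Lambda=1$. For one particle, with $A=A(\x,\Z,w)$, write
\[
 g(\bm\Psi(\x,\Z,w))-g(\x)=\sigma\widehat A\,\nabla g(\x)\cdot\Y'+R,
\]
where
\begin{align*}
 R={}&A\{g(\x+\sigma\Z)-g(\x)-\sigma\nabla g(\x)\cdot\Z\}\\
 &+\sigma(A-\widehat A)\nabla g(\x)\cdot\Z
 +\sigma\widehat A\,\nabla g(\x)\cdot(\Z-\Y').
\end{align*}
The first term of $R$ is at most $\sigma^2|\Z|_\theta^2/2$ in absolute value.
By Lemma~\ref{lem:pilot}, the third has $L^2$ norm at most
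$C\sigma^2\sum_r\omega_r$. By Lemma~\ref{lem:two}, $w$ is independent of
$(\x,\widehat\Z,\Z)$. Since $t\mapsto1\wedge e^{-t}$ is $1$-Lipschitz,
\[
 \E[(A-\widehat A)^2|\Z|_\theta^2]
 \le\E\bigl[|\Gamma(\x,\Z)-\Gamma(\x,\widehat\Z)|\,|\Z|_\theta^2\bigr]
 \le C\sigma^2.
\]
Hence $\|R\|_2\le C\sigma^2$. Summing over the particles gives
\[
 N\eta_s(g)=\sigma\sum_rS_r+\sum_i\bigl(R_i-\E[R_i\mid\cF_{s-1}]\bigr),
 \qquad S_r:=\sum_i\widehat A_i\varepsilon_{i,r}\phi_{i,r},
\]
where $\phi_{i,r}=\partial_rg(\x_i)|Y_{i,r}|$. By \eqref{eq:two}, the second sum
has second moment at most $CN\sigma^4$.

Given $\cG_{k-1}$, the variables $S_r$ with $r\in J_k$ are independent and
centred, and those of earlier stages are known. So all the $S_r$ are orthogonal.
At most one particle with $\widehat A_i=1$ is unpaired at coordinate $r$.
Therefore
\[
 \E S_r^2\le\E\sum_{\text{pairs }\{i,i'\}}(\phi_{i,r}-\phi_{i',r})^2
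 +\E\max_i\phi_{i,r}^2.
\]
Put $W=\max_i|Y_{i,r}|$ and $W_{r'}=\max_i|x_{i,r'}-\Pi(x_{r'})|$. Each is a
maximum of $N$ uniformly sub-Gaussian variables. A union bound, which needs no
independence, shows that its fourth moment is at most $C\log^2N$. Since
$g\in\cS(1)$, we have $|\phi_{i,r}|\le\omega_rW$ and
\[
 (\phi_{i,r}-\phi_{i',r})^2\le2\omega_r^2\Bigl\{(|Y_{i,r}|-|Y_{i',r}|)^2
 +W^2\sum_{r'}\omega_{r'}^2(x_{i,r'}-x_{i',r'})^2\Bigr\}.
\]
Let $q=1+\max_r|B_r|\ge2$. For the coordinates in the key, use
\eqref{eq:hilbert}, noting that their ranges are at most $W$ and $2W_{r'}$. For
$r'\notin B_r$, use $|x_{i,r'}-x_{i',r'}|\le2W_{r'}$. This gives
\[
 \frac1N\sum_r\E S_r^2\le C(\log N)^2\Bigl\{N^{-2/q}
 +\sum_r\sum_{r'\notin B_r}\omega_r^2\omega_{r'}^2\Bigr\}.
\]

In case (a), $q\le m+1$ and the double sum vanishes, because the weights are
zero outside the component of $o$. In case (b), put $\rho=(\log N)^{1/(d+1)}$.
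Then $q\le1+K(1+\rho)^d$, so $N^{-2/q}\le e^{-c\rho}$. If $r'\notin B_r$, the
triangle inequality gives $\omega_r\omega_{r'}\le e^{-\theta\rho}$, so the double
sum is at most $Ce^{-\theta\rho}$. The factor $(\log N)^2$ is a power of $\rho$
and is absorbed by reducing $c$. In both cases the right side is at most
$C\delta_N$.
\end{proof}

\subsection{Comparison with the Langevin generator}

Let $\cL=\Delta-\nabla U\cdot\nabla$. In this subsection $\Z$ is standard normal,
$\Gamma=\Gamma(\x,\Z)$ and $\alpha=1\wedge e^{-\Gamma}$. For fixed $\x$, define
\[
 a(\x):=\E\alpha,\qquad b(\x):=\E[\alpha\one\{\Gamma>0\}],
 \qquad\text{and put}\quad h:=\tfrac12\sigma^2\Pi(a).
\]
On the event $\nabla U(\x)\cdot\Z\le0$ we have $\Gamma\le M\sigma^2|\Z|^2/2$.
Symmetry and Jensen's inequality then give
\begin{equation}\label{eq:accept}
 a(\x)\ge\tfrac12e^{-M\ell^2/2}\qquad\text{for every }\x.
\end{equation}
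Hence $c/p\le h\le C/p$.

\begin{lemma}[Generator approximation]
\label{lem:generator}
For $g\in\cS(\Lambda)$, we have $\|\sP g-g-h\cL g\|_2\le C\Lambda\sigma^3$.
\end{lemma}
\begin{proof}
Take $\Lambda=1$. The function $\partial_rU$ is $M$-Lipschitz and depends on at
most $2^dK$ coordinates. Gaussian integration by parts therefore gives, for
fixed $\x$,
\begin{align*}
 \E[\alpha Z_r]&=-\sigma\E[\alpha\one\{\Gamma>0\}\partial_rU(\x+\sigma\Z)]
 =-\sigma b(\x)\partial_rU(\x)+\mathcal O(\sigma^2),\\
 \E[\alpha Z_rZ_{r'}]&=a(\x)\one\{r=r'\}
 +\mathcal O\bigl(\sigma(1+|\partial_rU(\x)|)\bigr).
\end{align*}
Expand $g$ to second order in $\sP g-g=\E[\alpha\{g(\x+\sigma\Z)-g(\x)\}]$. The
Taylor remainder is at most $\sigma^3|\Z|_\theta^3/6$, so
\[
 \sP g-g=\sigma^2\bigl\{\tfrac12a\,\Delta g-b\,\nabla U\cdot\nabla g\bigr\}
 +\mathcal O\Bigl(\sigma^3\Bigl\{1+\sum_r\omega_r|\partial_rU|\Bigr\}\Bigr).
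\]
By \eqref{eq:grad}, the last term is $\mathcal O(\sigma^3)$ in $L^2(\Pi)$, and
$\|\nabla U\cdot\nabla g\|_4+\|\Delta g\|_4\le C$.

Now let $\x\sim\Pi$ be independent of $\Z$. Exchanging the state and the
proposal shows that $\Pi(b)=\PP(\Gamma<0)$. Strict convexity gives
$\PP(\Gamma=0)=0$, so $\Pi(a)=\Pi(b)+\PP(\Gamma<0)=2\Pi(b)$. It remains to prove
\begin{equation}\label{eq:ab}
 \|a-\Pi(a)\|_4+\|b-\Pi(b)\|_4\le C\sigma.
\end{equation}

Let $\xi$ be the component of $\Z$ along $\nabla U(\x)$ and $\Z_\perp$ the
orthogonal part, so that $\xi$ is standard normal and independent of
$(\x,\Z_\perp)$. Write
\[
 \Gamma=\tau\xi+Q(\x,\Z),\qquad\tau:=\sigma|\nabla U(\x)|,\qquad
 Q(\x,\z):=\Gamma(\x,\z)-\sigma\nabla U(\x)\cdot\z.
\]
By \eqref{eq:grad}, the constant $\bar\tau=\|\tau\|_2$ satisfies
$\bar\tau\ge\ell\sqrt\kappa$ and $\|\tau-\bar\tau\|_4\le C\sigma$. Moreover,
\[
 |\nabla_{\z}Q|\le M\sigma^2|\z|,\qquad
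 |\partial_{x_r}Q|\le C\sigma^2\sum_{r':\,\dist(r,r')\le1}z_{r'}^2.
\]
With $\bar Q=\E Q(\x,\Z)$, the inequality \eqref{eq:moment} gives
$\|Q(\x,\Z)-\bar Q\|_4\le C\sigma^2\sqrt p\le C\sigma$. Also,
$|Q(\x,\Z)-Q(\x,\Z_\perp)|\le M\sigma^2(|\Z_\perp|+|\xi|)|\xi|$. It follows that
$\Gamma_0:=\bar\tau\xi+\bar Q$ satisfies $|\Gamma-\Gamma_0|\le\Xi(1+\xi^2)$,
where
\[
 \Xi:=|\tau-\bar\tau|+|Q(\x,\Z_\perp)-\bar Q|+M\sigma^2(|\Z_\perp|+1)
\]
is independent of $\xi$ and $\|\Xi\|_4\le C\sigma$.

Both $a$ and $b$ have the form $\E[\varphi(\Gamma)\mid\x]$, where $\varphi$ takes
values in $[0,1]$ and is $1$-Lipschitz on each side of zero. Hence
\[
 |\varphi(\Gamma)-\varphi(\Gamma_0)|
 \le\Xi(1+\xi^2)+\one\{|\Gamma_0|\le\Xi(1+\xi^2)\}.
\]
For every $t\ge0$, splitting according to the integer part of $|\xi|$ gives
\[
 \PP\{|\Gamma_0|\le t(1+\xi^2)\}
 \le\sum_{n\ge0}e^{-n^2/2}\,\frac{2t\{1+(n+1)^2\}}{\bar\tau}\le Ct.
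\]
Thus $\E[\varphi(\Gamma)\mid\x]$ is within $C\,\E[\Xi\mid\x]$ of the constant
$\E\varphi(\Gamma_0)$. This proves \eqref{eq:ab}.
\end{proof}

\subsection{Propagation of local tests}

Let $\X_t$ solve $\mathrm d\X_t=-\nabla U(\X_t)\dd t+\sqrt2\dd\bm B_t$ from
$\X_0=\x$, and put $f_t(\x)=\E\bar f(\X_t)=e^{t\cL}\bar f(\x)$. The first part of
the next lemma uses conjugation by exponential weights, as in the
correlation-decay estimates of \citet{helffer1994}.

\begin{lemma}[Propagated tests]
\label{lem:propagation}
For a local test $f$, we have $f_t\in\cS(Ce^{-\kappa t/2})$ for all $t\ge0$.
Moreover,
\[
 \cE(\sP^n\bar f-f_{nh})\le C\sigma^4e^{-cn/p}\qquad\text{for all }n\ge0.
\]
\end{lemma}
\begin{proof}
Coordinates in other components of the graph do not affect $f_t$, so for the
first claim we restrict to the component of $o$. For $0<\lambda\le3\theta$, let
$E$ be the diagonal matrix with entries $e^{-\lambda\dist(o,r)}$. The matrix
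$E\nabla^2U E^{-1}-\nabla^2U$ has absolute row and column sums at most
$M(e^\lambda-1)\le\kappa/2$. Hence
$\langle E\bu,E\nabla^2U\bu\rangle\ge(\kappa/2)|E\bu|^2$. Every solution of
$\dot\bu_t=-\nabla^2U(\X_t)\bu_t+\bm F_t$ therefore satisfies
\begin{equation}\label{eq:duhamel}
 |\bu_t|_\lambda\le e^{-\kappa t/2}|\bu_0|_\lambda
 +\int_0^te^{-\kappa(t-t')/2}|\bm F_{t'}|_\lambda\dd t'.
\end{equation}
The $r$th components of the vectors $\nabla^3U[\bu,\bu']$ and
$\nabla^4U[\bu,\bu',\bu'']$ involve only coordinates within distance one of $r$.
Consequently, for $\lambda\in\{\theta,2\theta\}$,
\begin{equation}\label{eq:products}
 |\nabla^3U[\bu,\bu']|_{\lambda+\theta}\le C|\bu|_\lambda|\bu'|_\theta,\qquad
 |\nabla^4U[\bu,\bu',\bu'']|_{3\theta}
 \le C|\bu|_\theta|\bu'|_\theta|\bu''|_\theta.
\end{equation}

The noise is additive, so the flow $\x\mapsto\X_t$ is $C^3$ and its derivatives
solve equations of the above form. Differentiate in directions of unit
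$|\cdot|_\theta$ norm. The first derivatives have no forcing, and their
$|\cdot|_\theta$ norm is at most $e^{-\kappa t/2}$. The second derivatives start
from zero and are forced by $-\nabla^3U$ applied to two first derivatives. By
\eqref{eq:duhamel} and \eqref{eq:products}, their $|\cdot|_{2\theta}$ norm is at
most $Ce^{-\kappa t/2}$. The third derivatives start from zero and have four
forcing terms. Three apply $-\nabla^3U$ to a second and a first derivative, and
one applies $-\nabla^4U$ to three first derivatives. So their
$|\cdot|_{3\theta}$ norm is at most $Ce^{-\kappa t/2}$. Since $f$ is local, its
first three derivatives are bounded by $C$ as multilinear forms for
$|\cdot|_{3\theta}$, the smallest of the three norms. The chain rule proves the
first claim.

Next, $\nabla\cL f_t=\nabla\Delta f_t-\nabla^2f_t\nabla U-\nabla^2U\nabla f_t$.
The first claim and \eqref{eq:grad} give
$\||\nabla\cL f_t|\|_2\le Ce^{-\kappa t/2}$. The spectral theorem and the
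inequality $(1-e^{-y})^2\le y$ give
$\|(e^{t'\cL}-I)g\|_2\le\sqrt{t'}\,\||\nabla g|\|_2$. Therefore
\[
 \|f_{t+h}-f_t-h\cL f_t\|_2
 =\Bigl\|\int_0^h(e^{t'\cL}-I)\cL f_t\dd t'\Bigr\|_2
 \le Ch^{3/2}e^{-\kappa t/2}.
\]
Together with Lemma~\ref{lem:generator}, this shows that
$e_j:=\sP f_{jh}-f_{(j+1)h}$ has $\|e_j\|_2\le C\sigma^3e^{-cj/p}$. Each $e_j$
has mean zero, and $\sP^n\bar f-f_{nh}=\sum_{j<n}\sP^{n-1-j}e_j$. Since
$\cE^{1/2}$ is a seminorm, \eqref{eq:smoothing} yields
\[
 \cE(\sP^n\bar f-f_{nh})^{1/2}
 \le C\sigma^3e^{-cn/p}\sum_{j<n}(n-j)^{-1/2}
 \le C\sigma^2\sqrt{n/p}\;e^{-cn/p}.
\]
Reducing $c$ absorbs the factor $\sqrt{n/p}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:vrf}}
\label{app:finish}

Split $\sP^n\bar f=f_{nh}+(\sP^n\bar f-f_{nh})$. Apply Lemma~\ref{lem:step} to
the first part and \eqref{eq:crude} to the second. By
Lemma~\ref{lem:propagation},
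\[
 \|\eta_s(\sP^n\bar f)\|_2
 \le C\Bigl\{\frac1{Np}\Bigl(\frac1p+\delta_N\Bigr)\Bigr\}^{1/2}e^{-cn/p},
 \qquad s\ge1,\quad n\ge0.
\]
Put $\lambda_s=\sum_{j=\max\{s,T_0+1\}}^Te^{-c(j-s)/p}$. Then
$\lambda_s\le C\min\{L,p\}$, and exchanging the order of summation gives
$\sum_s\lambda_s\le CpL$. By the triangle inequality,
\[
 \sum_{s=1}^T\|\eta_s(G_s)\|_2^2
 \le\frac C{Np}\Bigl(\frac1p+\delta_N\Bigr)\sum_{s=1}^T\lambda_s^2
 \le\frac{CL\min\{L,p\}}N\Bigl(\frac1p+\delta_N\Bigr).
\]
The initial particles are independent, so \eqref{eq:gap} gives
\[
 \|\eta_0(G_0)\|_2^2=\frac{\|G_0\|_2^2}N\le\frac CN\min\{L,p\}^2e^{-cT_0/p}.
\]
Substitution in \eqref{eq:innov} proves Theorem~\ref{thm:main}.

For the corollary, note that
\[
 \MSE_{\rm IID}(f)=\frac1{NL^2}\sum_{j,j'=1}^L
 \langle\bar f,\sP^{|j-j'|}\bar f\rangle_\Pi.
\]
By \eqref{eq:gap}, all terms are nonnegative, and
$\langle\bar f,\sP^n\bar f\rangle_\Pi\ge v-n\cE(f)$. A local test has
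$\cE(f)\le C/p$, so the terms with $|j-j'|\le vp/(2C)$ are at least $v/2$. Hence
$\MSE_{\rm IID}(f)\ge c_vN^{-1}\min\{1,p/L\}$. The condition on $T_0$ makes the
last term of \eqref{eq:main} at most $1/p$, and the stated conditions on $N$ give
$\delta_N\le C/p$. This proves Corollary~\ref{cor:vrf}.\qed

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

We show that the particles stay far apart, so that neighbours in any ordering
often disagree about accepting the same input. The last ranking digit of the
scramble exchanges the inputs of neighbours at random, and this alone produces
the claimed variance. In this appendix constants depend only on $\ell$ and
$\eta$, and $p$ is sufficiently large. The Gaussian target satisfies
Assumption~\ref{ass:target} with the graph without edges, and
$\Gamma(\x,\z)=\sigma\x\cdot\z+\sigma^2|\z|^2/2$.

\subsection{Separation of inputs and particles}

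Condition on $\cF_{s-1}$ and on the scramble of the first coordinate at step
$s$. This fixes the matching of points to particles. The other coordinates are
scrambled independently, so each input $(\Z,w)$ has its standard law. In
particular, every particle moves by $\sP$, and \eqref{eq:innov} holds.

Let $(\Z,w)$ and $(\Z',w')$ be the inputs of two distinct particles. In at least
$\eta p$ coordinates, $Z_r$ and $Z'_r$ have opposite signs and independent
half-normal moduli, independently over $r$. Apply Chebyshev's inequality to the
sum of $\min\{Z_r^2,(|Z_r|-|Z'_r|)^2\}$ over these coordinates. For some
$c_0>0$, the event
\[
 \mathcal B:=\bigl\{|\Z-t\Z'|^2\ge c_0p\text{ for }t=-1,0,1\bigr\}
\]
then has conditional probability at least $1-C/p$.

\begin{lemma}[Particles stay apart]
\label{lem:apart}
There are $c,c_*>0$ such that, if $N\le e^{cp}$, then at every time $s$ the
following event has probability at least $1/2$:
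\[
 |\X_{i,s}|^2\le2p\quad\text{and}\quad|\X_{i,s}-\X_{i',s}|^2\ge c_*p
 \qquad\text{for all }i\ne i'.
\]
\end{lemma}
\begin{proof}
Fix $i\ne i'$ and put $\D_s=\X_{i,s}-\X_{i',s}$. Under the conditioning above,
write $\D=\D_{s-1}$, and let $A,A'$ be the two acceptance indicators. Then
\[
 I:=|\D_s|^2-|\D|^2=2\sigma\D\cdot(A\Z-A'\Z')+\sigma^2|A\Z-A'\Z'|^2.
\]
The mean of the first term depends only on the marginal laws of the inputs. At
a common value $\z$, the two acceptance probabilities differ by at most
$\sigma|\D\cdot\z|$, so this mean is at least $-2\sigma^2|\D|^2$. The second term
is at least $c_0\ell^2$ on $\mathcal B\cap\{A=1\}$. By \eqref{eq:accept}, there
are $c_1,c_2\in(0,1)$ such that $\E I\ge c_1$ whenever $|\D|^2\le c_2p$.

The negative part of $I$ satisfies $I_-\le2\sigma(|\D\cdot\Z|+|\D\cdot\Z'|)$. If
$|\D|^2\le c_2p$, then $\sigma\D\cdot\Z$ and $\sigma\D\cdot\Z'$ are normal with
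variance at most $\ell^2$, and $\sigma^2|\Z|^2$ and $\sigma^2|\Z'|^2$ have
bounded moments. Hence $\E[I^2e^{I_-}]\le C$. For a small fixed
$\lambda\in(0,1)$, it follows that
\[
 \E e^{-\lambda I}\le1-\lambda c_1+C\lambda^2\le1-\lambda c_1/2.
\]
If $|\D|^2>c_2p$, Cauchy--Schwarz gives
$\E e^{-\lambda I}\le2e^{8\lambda^2\sigma^2|\D|^2}\le2e^{\lambda|\D|^2/2}$.
Removing the conditioning and combining the two cases,
\[
 \E e^{-\lambda|\D_s|^2}\le(1-\lambda c_1/2)\,\E e^{-\lambda|\D_{s-1}|^2}
 +2e^{-\lambda c_2p/2}.
\]
Initially $\E e^{-\lambda|\D_0|^2}=(1+4\lambda)^{-p/2}$. So there is $c_3>0$ with
$\E e^{-\lambda|\D_s|^2}\le Ce^{-c_3p}$ for all $s$. With $c_*=c_3/(2\lambda)$,
Markov's inequality gives $\PP(|\D_s|^2<c_*p)\le Ce^{-c_3p/2}$. Also,
$\PP(|\X_{i,s}|^2>2p)\le e^{-p/8}$ by the chi-square tail bound. A union bound
over particles and pairs completes the proof.
\end{proof}

\begin{lemma}[Disagreement of distant particles]
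\label{lem:disagree}
If $|\x|^2,|\x'|^2\le2p$ and $|\x-\x'|^2\ge c_*p$, then
$\PP\{A(\x,\Z,w)\ne A(\x',\Z,w)\}\ge c$.
\end{lemma}
\begin{proof}
Put $\varphi(t)=1\wedge e^{-t-\ell^2/2}$, $\xi=\sigma\x\cdot\Z$ and
$\xi'=\sigma\x'\cdot\Z$. Since $\E|\sigma^2|\Z|^2-\ell^2|\le Cp^{-1/2}$, the
probability is at least $\E|\varphi(\xi)-\varphi(\xi')|-Cp^{-1/2}$. The
covariance matrix of $(\xi,\xi')$ lies in the compact set defined by
$\Var\xi,\Var\xi'\le2\ell^2$ and $\Var(\xi-\xi')\ge c_*\ell^2$. The expectation
is a continuous function of this matrix. It is positive, because $\xi\ne\xi'$
almost surely, and on the event $\xi\ge0$ this forces
$\varphi(\xi)\ne\varphi(\xi')$. So it is bounded below.
\end{proof}

\subsection{The exchange variance}

At step $s$, group the particles into $N/2$ pairs of consecutive ranks. The two
points matched with a pair share the first $\log_2N-1$ digits of their first
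coordinate. Nested scrambling orders them by a fair coin. These $N/2$ coins are
independent of each other and of the rest of the scramble.

For a pair $\x,\x'$ with inputs $(\Z,w)$ and $(\Z',w')$, define
\begin{align*}
 \mathcal D(g):={}&g(\bm\Psi(\x,\Z,w))+g(\bm\Psi(\x',\Z',w'))\\
 &-g(\bm\Psi(\x,\Z',w'))-g(\bm\Psi(\x',\Z,w)).
\end{align*}
Conditioning on everything except the coins gives
\begin{equation}\label{eq:exchange}
 \|\eta_s(g)\|_2^2\ge\frac1{4N^2}\,\E\sum_{\text{pairs}}\mathcal D(g)^2.
\end{equation}
Subtracting $g(\x)$ or $g(\x')$ from each term writes $\mathcal D(g)$ as a signed
sum of four RWM increments, two from each particle. Hence
\begin{equation}\label{eq:exchange-upper}
 \E\sum_{\text{pairs}}\mathcal D(g)^2\le16N\cE(g).
\end{equation}

For the coordinate functions, the vector $(\mathcal D(x_r))_{r\le p}$ equals
\[
 \sigma\{A(\x,\Z,w)-A(\x',\Z,w)\}\Z-\sigma\{A(\x,\Z',w')-A(\x',\Z',w')\}\Z'.
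\]
If the first brace is nonzero and $\mathcal B$ occurs, its squared norm is at
least $c_0\ell^2$. Lemma~\ref{lem:apart} at time $s-1$ and
Lemma~\ref{lem:disagree} therefore give a constant $c_4>0$ with
\begin{equation}\label{eq:exchange-linear}
 \sum_r\E\sum_{\text{pairs}}\mathcal D(x_r)^2\ge c_4N.
\end{equation}

Apply Lemma~\ref{lem:generator} with $o=r$ and $g=x_r$, for which
$\cL x_r=-x_r$. It gives $hx_r=(I-\sP)x_r+e_r$, where $\Pi(e_r)=0$ and
$\|e_r\|_2\le C\sigma^3$. Let $s>T_0$ and $n=T-s+1$. For the test $x_r$, the
function $G_s$ in \eqref{eq:innov} is
\[
 G_{s,r}=\sum_{j<n}\sP^jx_r=\frac{x_r+R_r}h,\qquad
 R_r:=-\sP^nx_r+\sum_{j<n}\sP^je_r.
\]
By \eqref{eq:gap} and \eqref{eq:smoothing},
\[
 \cE(R_r)\le\frac2{n+1}+\frac{2\|e_r\|_2^2}\gamma\le\frac2n+\frac C{p^2}.
\]
Use $(y+y')^2\ge y^2/2-y'^2$ in \eqref{eq:exchange}, and then
\eqref{eq:exchange-upper} and \eqref{eq:exchange-linear}. This gives
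\[
 \sum_r\|\eta_s(G_{s,r})\|_2^2
 \ge\frac1{4Nh^2}\Bigl\{\frac{c_4}2-\frac{32p}n-\frac Cp\Bigr\}
 \ge\frac{cp^2}N,
\]
provided that $n\ge L/2$, $L\ge Cp$ and $p\ge C$. At least $L/2$ times $s>T_0$
have $n\ge L/2$, so \eqref{eq:innov} yields $\sum_r\MSE(x_r)\ge cp^2/(NL)$.
Finally, \eqref{eq:gap} gives $\MSE_{\rm IID}(x_r)\le2/(\gamma NL)\le Cp/(NL)$
for each $r$. This proves Theorem~\ref{thm:lower}.\qed

\end{document}
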